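# The Sample Cost of Calibrating a Box Radius to the Value-at-Risk under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much conservativeness can be removed from the out-of-distribution robust optimization method of Cai, Jiang and Li. That method tunes one scalar radius so that a box covers the cost vector, and its error does not depend on the linear program (LP). The value-at-risk objective needs less: the realized cost of the robust decision should stay below the robust optimal value. We study calibration to this event at a fixed marginal level $\alpha\in(1/2,1)$, where a radius errs if it misses the level or if a smaller radius already exceeds it. With $N$ samples and a known density ratio bounded by $\bar w$, the minimax expected error is of order $\min\{1,\sqrt{\bar wD/N}\}$. Here $D=m\log(n/m)$ for the worst bounded standard-form LP with $n$ variables and $2\le m\le n/2$ constraints, and $D=\log^2K$ for shortest paths on the directed $K\times K$ grid. Both lower bounds hold even with Gaussian costs and exact predictors. With discrete costs and unrestricted predictors, every algorithm can lose an arbitrarily large factor against the best radius, even when allowed a slack in $\alpha$ of the same order.

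## 1 Introduction

In contextual robust optimization, one predicts the cost vector of an LP from covariates, surrounds the prediction with an uncertainty set, and optimizes against the worst cost in that set. Cai, Jiang and Li (2024) extend this pipeline to a test distribution that differs from the training distribution. They scale a box by a radius $\eta$, chosen from samples reweighted by the density ratio. When the ratio is known and lies in $[\underline w,\bar w]$, their Theorem 1 bounds the marginal coverage error by $\bar w/(\underline w(N+1))$, whatever the LP.

Their objective, however, is a value-at-risk (VaR), for which covering the whole cost vector is only a sufficient condition. Suppose that the edge costs on a $K\times K$ grid have independent standard normal errors. A box with coverage $\alpha$ adds at least $2K\Phi^{-1}((1+\alpha)/2)$ to the predicted cost of a path, while $\sqrt{2K}\,\Phi^{-1}(\alpha)$ would suffice. The natural improvement is to calibrate $\eta$ directly to the cost of the decision. Since $\eta$ is one number, one might expect the error to remain free of the LP. We show that it does not. Our contributions are the following.

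First, we bound the error of direct calibration through the logarithm of the number of pieces of a parametric LP (Theorem 1).

Second, we prove two lower bounds for $\alpha>1/2$, both with a known density ratio. The one for label shift applies to every algorithm that outputs a feasible decision (Theorem 2). The one for covariate shift applies to every choice of radius, with Gaussian costs and exact predictors (Theorem 3).

Third, we construct instances on which the bounds match up to constants depending on $\alpha$. This gives the minimax rate for worst-case standard-form LPs, directed grid shortest paths and worst-case fractional knapsacks (Corollary 1).

**Related Literature.** The method of Cai, Jiang and Li (2024) combines the box calibration of Sun, Liu and Li (2023) with the reweighting of Tibshirani et al. (2019). For a fixed score under known covariate shift, Pournaderi (2026) gives sharp, dimension-free bounds on the realized coverage. Tuning a scalar against downstream violations appears in Hou and Roald (2020) and Stratigakos et al. (2026). Such a loss need not be monotone, so conformal risk control (Angelopoulos et al., 2024) does not apply directly.

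The closest statistical result is by Aldirawi, Li and Guo (2026). For arbitrary bounded losses and $R$ candidate parameters, they prove an excess risk of order $\sqrt{\log R/N}$, extend it to importance weights, and show that it is sharp for one selection rule. Our lower bounds concern all rules, with conservativeness also counted as error, and our losses must be generated by a robust LP. In data-driven algorithm design, Balcan et al. (2021) give the counting argument behind our upper bound. Nguyen and Nguyen (2026) prove pseudo-dimension lower bounds for general piecewise polynomial losses, and Sharma (2026) derives computational hardness from the sign patterns along a Lasso path.

The worst-case number of pieces is classical for LPs (Murty, 1980; Goldfarb, 1983; Amenta and Ziegler, 1999) and for shortest paths (Gusfield, 1980; Carstensen, 1983; Mulmuley and Shah, 2001), including planar graphs and grids (Gajjar and Radhakrishnan, 2019). We do not improve these counts. We need a stronger property, namely that linear functions can read independent bits from the optimal solution. Our LP is a deformed product in the spirit of Amenta and Ziegler, and it composes sawtooth maps as in Telgarsky (2016). Our grid instance adapts the three-copy recursion of Mulmuley and Shah.

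## 2 Problem Setup

### 2.1 Robust Contextual LP

The feasible set is a polytope $\mathcal X\subset\mathbb R^n_+$. We assume that some strictly positive vector $\nu$ satisfies $\nu^\top x=1$ on $\mathcal X$. By Gordan's theorem, this holds for every nonempty bounded set $\{Ax=b,\ x\ge0\}$ with $b\ne0$. We call such a set a *standard-form polytope*.

The cost $c\in\mathbb R^n$ is predicted from a context $z$ by two fixed models, a center $\hat f(z)$ and a strictly positive scale $\hat h(z)$. The uncertainty set of radius $\eta\ge0$ is the box $[\hat f(z)-\eta\hat h(z),\,\hat f(z)+\eta\hat h(z)]$. Because $x\ge0$, the robust LP has value

$$v_\eta(z)=\min_{x\in\mathcal X}\ (\hat f(z)+\eta\hat h(z))^\top x,$$

which increases with $\eta$. Let $x_\eta(z)$ be an optimal vertex. Ties are broken by the smallest $\hat h(z)^\top x$ and then by a fixed order. Let $S(\mathcal X)$ be the largest number of linear pieces of $\eta\mapsto\min_{x\in\mathcal X}(f+\eta h)^\top x$ on $[0,\infty)$, over all $f$ and all $h>0$.

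### 2.2 Calibration under Distribution Shift

We observe $N$ i.i.d. samples $(c_i,z_i)\sim\mathcal P$. The test distribution is $\mathcal Q$, with density ratio $w=d\mathcal Q/d\mathcal P$. The shift is a *covariate shift* if $w$ depends only on $z$, and a *label shift* if $w$ depends only on $c$. The *reliability* of a radius is

$$r(\eta)=\mathcal Q(A_\eta),\qquad A_\eta=\{(c,z):c^\top x_\eta(z)\le v_\eta(z)\}.$$

As in Cai, Jiang and Li (2024), the probability is marginal over $z$. With a constant context, $r(\eta)\ge\alpha$ says exactly that $\mathrm{VaR}^{\mathcal Q}_\alpha(c^\top x_\eta)\le v_\eta$.

The target is $\eta^*=\inf\{\eta:r(\eta)\ge\alpha\}$. The decision changes with $\eta$, so $r$ need not be monotone. We measure the error of a radius by

$$\ell(\eta)=\max\Big\{\alpha-r(\eta),\ \ \sup_{0\le\eta'<\eta}r(\eta')-\alpha,\ \ 0\Big\}.$$

The first term measures lack of reliability, and the second measures conservativeness. If $r$ is continuous and nondecreasing and $\eta>0$, then $\ell(\eta)$ is the usual two-sided error $|r(\eta)-\alpha|$.

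A *rule* $\hat\eta$ may use the sample, independent randomness, $\mathcal X$, the predictors, the exact ratio $w$, and the law of $z$ under $\mathcal Q$. For $\bar w\ge1$, define

$$\mathcal R(\mathcal X)=\inf_{\hat\eta}\ \sup_{\hat f,\hat h,\mathcal P,\mathcal Q:\ w\le\bar w}\mathbb E\,\ell(\hat\eta),\qquad \psi(D)=\min\Big\{1,\sqrt{\bar wD/N}\Big\}.$$

Throughout, $\alpha\in(1/2,1)$. We write $\gamma_\alpha$ for positive constants that depend only on $\alpha$, and $\asymp$ for equality up to such constants.

## 3 Calibrating the Radius to the VaR

### 3.1 Algorithm

We keep the weighted calibration of Cai, Jiang and Li (2024) and change only the event that it counts.

> **Algorithm 1.** Given a density ratio estimate $\hat w\ge0$, output
> $$\hat\eta=\min\Big\{\eta\ge0:\ \sum_{i=1}^N\hat w(c_i,z_i)\big(\mathbf 1\{(c_i,z_i)\in A_\eta\}-\alpha\big)\ge0\Big\}.$$

If $c$ lies in the box of radius $\eta$, then $(c,z)\in A_\eta$. Hence $\hat\eta$ never exceeds the radius that box calibration selects from the same weighted sample.

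### 3.2 Algorithm Analysis

**Theorem 1.** *Let $\hat w$ be fixed independently of the sample, with $0<\mathbb E_{\mathcal P}\hat w^2<\infty$, and let $\hat{\mathcal Q}$ be the distribution proportional to $\hat w\,d\mathcal P$. For a universal constant $C$, Algorithm 1 satisfies*

$$\mathbb E\,\ell(\hat\eta)\le C\sqrt{\frac{\mathbb E_{\mathcal P}\hat w^2}{(\mathbb E_{\mathcal P}\hat w)^2}\cdot\frac{\log(2S(\mathcal X))}{N}}+D_{\mathrm{TV}}(\mathcal Q,\hat{\mathcal Q}).$$

*In particular, $\mathcal R(\mathcal X)\le C\psi(\log(2S(\mathcal X)))$.*

The total variation term is the same as for box coverage. The factor $\log(2S(\mathcal X))$ is the new cost. Box coverage events are nested, so for them the same proof gives a bound without this factor.

### 3.3 Lower Bounds for Label Shift and Covariate Shift

The lower bounds use the following property of the feasible set.

**Definition 1.** The polytope $\mathcal X$ *carries $d$ bits* if there are $f,h\in\mathbb R^n$ and linear functions $s_1,\dots,s_d$ mapping $\mathcal X$ into $[-1,1]$ with this property: for each $\theta\in\{\pm1\}^d$ there is $\lambda_\theta\in\mathbb R$ such that $(f+\lambda_\theta h)^\top x$ has a unique minimizer $x^\theta$ on $\mathcal X$, and $s(x^\theta)=\theta$.

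It carries them *in blocks* if, in addition, $d=Lp$ and there are disjoint sets of coordinates $I_0,\dots,I_L$ such that:

- every vertex has exactly one nonzero coordinate in each $I_l$, and that coordinate equals 1;
- for each $l\ge1$, $p$ of the functions $s_j$ have the form $\sum_{k\in I_l}a_{jk}x_k$ with all $a_{jk}\in\{\pm1\}$.

On such a polytope, choosing one radius amounts to choosing $d$ signs.

**Theorem 2 (Label shift).** *Suppose that $\mathcal X$ carries $d\ge1$ bits, and let $\varepsilon=\gamma_\alpha\psi(d)$. For every $\Gamma\ge1$, there are label shifts $(\mathcal P_\theta,\mathcal Q_\theta)$, $\theta\in\{\pm1\}^d$, with finitely supported costs, a constant context, common predictors and a common ratio $w\in[\alpha-\frac12,\bar w]$, such that:*

*(a) Each instance has a radius $\eta_\theta$ with $\mathrm{VaR}^{\mathcal Q_\theta}_{\alpha+\varepsilon}(c^\top x_{\eta_\theta})\le v_{\eta_\theta}$ and $v_{\eta_\theta}>0$.*

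*(b) For every algorithm that outputs some $\hat x\in\mathcal X$, there is $\theta$ under which, with probability at least $1/6$,*

$$\mathrm{VaR}^{\mathcal Q_\theta}_{\alpha-\varepsilon}(c^\top\hat x)\ge\Gamma\,v_{\eta_\theta}.$$

*(c) Every rule has $\mathbb E\,\ell(\hat\eta)\ge\varepsilon/6$ for some $\theta$. This bound also holds for a family of covariate shifts with $w\le\bar w$.*

Part (b) does not involve the error measure $\ell$. The algorithm may abandon boxes and output any feasible point, and it is judged at a lower quantile than the benchmark. It still loses an arbitrary factor against a member of the one-parameter family.

The predictors in Theorem 2 are not accurate. The next result shows that accurate predictors do not improve the rate.

**Theorem 3 (Covariate shift).** *Suppose that $\mathcal X$ carries $d\ge1$ bits in blocks, and let $\varepsilon=\gamma_\alpha\psi(d)$. There are covariate shifts $(\mathcal P_\theta,\mathcal Q_\theta)$, $\theta\in\{\pm1\}^d$, with common predictors and a common ratio $w\in[\frac12,\bar w]$, such that:*

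*(a) The law of $c\mid z$ is a nondegenerate Gaussian with mean $\hat f(z)$, and $\hat h(z)_k$ is the exact conditional $\alpha$-quantile of $|c_k-\hat f(z)_k|$.*

*(b) Every rule has $\mathbb E\,\ell(\hat\eta)\ge\varepsilon$ for some $\theta$.*

*(c) If a rule satisfies $\mathbb E\,r(\hat\eta)\ge\alpha-\varepsilon$ for every $\theta$, then $\mathbb E\hat\eta\ge(1+\varepsilon)\eta^*$ for some $\theta$.*

The predictors in (a) are the two quantities that the method of Cai, Jiang and Li sets out to learn. Part (c) averages over the calibration sample, as their guarantee does. Keeping such a guarantee for the VaR event forces a relative inflation of the radius of order at least $\psi(d)$.

## 4 Values of LP Structure

It remains to compare the number of bits with $\log S(\mathcal X)$. Besides general LPs, we treat the two problems in the experiments of Cai, Jiang and Li (2024), in the following forms. The *grid polytope* $\mathcal G_K$ is the convex hull of the edge incidence vectors of paths on $\{0,\dots,K\}^2$ that go from the top-left node to the bottom-right node by moving right or down. A *knapsack polytope* is a nonempty set $\{x\in[0,1]^n:\pi^\top x=B\}$ with positive prices $\pi$ and a positive budget $B$ that is spent in full.

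**Theorem 4.** *There are universal constants $c_0,C_0>0$ such that:*

*(a) Let $2\le m\le n/2$. Every standard-form polytope with $A\in\mathbb R^{m\times n}$ has $\log S\le C_0m\log(n/m)$, and one of them carries at least $c_0m\log(n/m)$ bits in blocks.*

*(b) Let $K\ge2$. Then $\log S(\mathcal G_K)\le C_0\log^2K$, and $\mathcal G_K$ carries at least $c_0\log^2K$ bits in blocks.*

*(c) Let $n\ge2$. Every knapsack polytope has $S\le n^2$, and one of them carries $\lfloor\log_2n\rfloor$ bits.*

*(d) If all vertices of $\mathcal X$ lie in $\{0,1\}^n$ and $S(\mathcal X)\ge2$, then $\mathcal X$ carries at least $\log S(\mathcal X)/\log(n+1)$ bits.*

Combining Theorem 4 with Theorems 1–3 gives the minimax rates.

**Corollary 1.** *For all $N\ge1$ and $\bar w\ge1$, in the ranges of Theorem 4,*

$$\sup_{\mathcal X\text{ standard-form}}\mathcal R(\mathcal X)\asymp\psi\Big(m\log\frac nm\Big),\qquad \mathcal R(\mathcal G_K)\asymp\psi(\log^2K),\qquad \sup_{\mathcal X\text{ knapsack}}\mathcal R(\mathcal X)\asymp\psi(\log n).$$

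*For each polytope in Theorem 4(d),*

$$\gamma_\alpha\,\psi\Big(\frac{\log S(\mathcal X)}{\log(n+1)}\Big)\le\mathcal R(\mathcal X)\le C\,\psi(\log(2S(\mathcal X))).$$

*These statements remain true if only covariate shifts, or only label shifts, are allowed. The first two remain true if the costs must be conditionally Gaussian and the predictors exact.*

Thus a small error $\varepsilon$ requires on the order of $\bar w\,m\log(n/m)/\varepsilon^2$ samples for the worst LP. For comparison, suppose that there is no context and that $\mathcal X$ has $M$ vertices. The events $\{c^\top x\le t\}$, over all vertices $x$ and thresholds $t$, induce at most $M(V+1)$ patterns on $V$ points, so their VC dimension is $O(m\log(n/m))$. By (1) below, the same order of samples therefore suffices to estimate the cost distribution function of *every* vertex. In the worst case, restricting the search to one radius saves only a constant factor. Network structure does help: the grid has order $K^2$ variables, yet its factor is only $\log^2K$.

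**Discussions.** The dimension-free guarantee for box coverage does not extend to finding the least conservative radius that certifies the VaR. Knowing the type of shift and the exact density ratio does not change this. The results are worst-case statements, and the Gaussian instances place exponentially many relevant radii in a short interval. Searching only $R$ prespecified radii replaces $\log S$ by $\log R$, but the guarantee is then relative to those radii, and Theorem 2(b) still applies. We leave open the logarithmic gap for general 0/1 polytopes, the dependence on $\alpha$, and guarantees conditional on $z$.

## Appendix A Proof of Theorems

### A.1 Proof of Theorem 1

We use a standard maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). If $\mathcal C$ is a countable class of sets with VC dimension at most $V$, where $V\ge1$, and $\omega\in L^2(\mathcal P)$, then for a universal constant $C'$,

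$$\mathbb E\sup_{E\in\mathcal C}\Big|\frac1N\sum_{i=1}^N(\omega\mathbf 1_E)(c_i,z_i)-\mathbb E_{\mathcal P}[\omega\mathbf 1_E]\Big|\le C'\sqrt{\frac{V\,\mathbb E_{\mathcal P}\omega^2}{N}}.\tag{1}$$

Fix $(c,z)$ and write $S=S(\mathcal X)$. By the tie-breaking rule, $[0,\infty)$ splits into at most $S$ intervals $[a,b)$ on each of which $x_\eta(z)$ is constant. On each interval, $\eta\mapsto\mathbf 1\{(c,z)\in A_\eta\}$ is nondecreasing and right-continuous. So this indicator is right-continuous everywhere, changes value at most $2S-1$ times, and equals 1 for large $\eta$. In particular, the minimum in Algorithm 1 exists, and suprema over $\eta$ may be taken over the rationals.

On $V$ points, the sets $A_\eta$ therefore induce at most $2SV$ patterns. Shattering requires $2^V\le2SV\le4S\cdot2^{V/2}$, so the VC dimension is at most $2\log_2(4S)$.

Put $\omega=\hat w/\mathbb E_{\mathcal P}\hat w$ and

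$$Z(\eta)=\frac1N\sum_{i=1}^N\omega(c_i,z_i)\big(\mathbf 1_{A_\eta}(c_i,z_i)-\alpha\big),\qquad U=\sup_{\eta\ge0}|Z(\eta)-(r(\eta)-\alpha)|.$$

Since $Z(\hat\eta)\ge0$ and $Z(\eta)<0$ for $\eta<\hat\eta$, we have $\ell(\hat\eta)\le U$. Also $\mathbb EZ(\eta)=\hat{\mathcal Q}(A_\eta)-\alpha$. Applying (1) to the indicator terms and Cauchy–Schwarz to the mean weight gives

$$\mathbb EU\le\big(C'\sqrt{2\log_2(4S)}+1\big)\sqrt{\mathbb E_{\mathcal P}\omega^2/N}+D_{\mathrm{TV}}(\mathcal Q,\hat{\mathcal Q}).$$

For the last claim, take $\hat w=w$ and use $\mathbb E_{\mathcal P}w^2\le\bar w$ and $\ell\le1$. ∎

### A.2 Proof of Theorem 2

Both lower bounds use the following form of Assouad's lemma.

**Lemma 1.** *Suppose that $\mathrm{KL}(\mathcal P_\theta\|\mathcal P_{\theta'})\le\Delta$ whenever $\theta,\theta'\in\{\pm1\}^d$ differ in one coordinate. Draw $\theta$ uniformly and then $N$ samples from $\mathcal P_\theta$. Every possibly randomized statistic $T\in[-1,1]^d$ satisfies $\mathbb E\langle\theta,T\rangle/d\le\sqrt{N\Delta/2}$.*

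*Proof.* Fix $j$, and pair each $\theta$ having $\theta_j=1$ with its neighbor $\theta'$ in coordinate $j$. Then $\mathbb E[\theta_jT_j]$ is the average over these pairs of $\frac12(\mathbb E_\theta T_j-\mathbb E_{\theta'}T_j)$. Each term is at most $D_{\mathrm{TV}}(\mathcal P_\theta^N,\mathcal P_{\theta'}^N)$, which is at most $\sqrt{N\Delta/2}$ by Pinsker's inequality. ∎

**The instances.** Let $\rho=(2\alpha-1)\psi(d)/8$ and $\varepsilon=(1-\alpha)\rho/4$. Take $f,h$ and $s_j(x)=a_j^\top x$ from Definition 1, and let $\lambda_0=\min_\theta\lambda_\theta$. Set

$$\hat f=f+\lambda_0h+M\nu,\qquad\hat h=h+M\nu,\qquad\eta_\theta=\lambda_\theta-\lambda_0,$$

with $M$ so large that both vectors are positive. Since $\nu^\top x$ is constant on $\mathcal X$, we have $x_{\eta_\theta}=x^\theta$. Also $v_{\eta_\theta}>0$. Put $\Lambda=\Gamma\max_\theta v_{\eta_\theta}$.

For $j\le d$ and $\sigma\in\{\pm1\}$, define $c^{j,\sigma}=\hat f+\Lambda(\nu+\sigma a_j)$. On $\mathcal X$,

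$$(c^{j,\sigma})^\top x=\hat f^\top x+\Lambda(1+\sigma s_j(x)).\tag{2}$$

These $2d$ vectors and $\hat f$ are distinct, because $s$ takes every sign pattern. Let

$$\mathcal Q_\theta(c^{j,\sigma})=\frac{1-\alpha}{d}\Big(1+\frac{3\rho}4-\rho\sigma\theta_j\Big),\qquad\mathcal P_\theta(c^{j,\sigma})=\frac{\mathcal Q_\theta(c^{j,\sigma})}{\bar w},$$

and put the remaining mass of each law on $\hat f$. The total $\mathcal Q_\theta$-mass of the $2d$ vectors is $\mu=2(1-\alpha)(1+3\rho/4)$, and

$$1-\mu\ge2\alpha-1-\rho\ge\alpha-\tfrac12.$$

The density ratio equals $\bar w$ at each $c^{j,\sigma}$ and $(1-\mu)/(1-\mu/\bar w)\in[1-\mu,1]$ at $\hat f$. It does not depend on $\theta$.

**Part (a).** By (2), the cost of $x^\theta$ equals $\hat f^\top x^\theta\le v_{\eta_\theta}$ unless $c=c^{j,\theta_j}$ for some $j$. Therefore, writing $r_\theta$ for the reliability under $\mathcal Q_\theta$,

$$r_\theta(\eta_\theta)\ge1-(1-\alpha)(1-\rho/4)=\alpha+\varepsilon.\tag{3}$$

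**Part (b).** Neighboring laws $\mathcal P_\theta,\mathcal P_{\theta'}$ differ at two atoms, by $2\rho(1-\alpha)/(\bar wd)$ at each. Each of these atoms has mass at least $(1-\alpha)/(2\bar wd)$. Hence

$$\mathrm{KL}(\mathcal P_\theta\|\mathcal P_{\theta'})\le\chi^2(\mathcal P_\theta\|\mathcal P_{\theta'})\le\frac{16\rho^2(1-\alpha)}{\bar wd}\le\frac{8\rho^2}{\bar wd}.$$

Let $T_j=\operatorname{sign}s_j(\hat x)$, with $\operatorname{sign}0=1$, and let $u=\langle\theta,T\rangle/d$. For uniform $\theta$, Lemma 1 gives $\mathbb Eu\le1/4$. Markov's inequality applied to $1+u$ gives $\mathbb P(u\ge1/2)\le5/6$. So under some fixed $\theta$, the event $\{u<1/2\}$ has probability at least $1/6$.

By (2), the cost of $\hat x$ exceeds $\Lambda$ at every $c^{j,T_j}$. On $\{u<1/2\}$, this gives

$$\mathcal Q_\theta(c^\top\hat x\le\Lambda)\le1-(1-\alpha)\Big(1+\frac{3\rho}4-\rho u\Big)<\alpha-\varepsilon.\tag{4}$$

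Thus $\mathrm{VaR}^{\mathcal Q_\theta}_{\alpha-\varepsilon}(c^\top\hat x)\ge\Lambda\ge\Gamma v_{\eta_\theta}$.

**Part (c).** Apply the above to $\hat x=x_{\hat\eta}$, and work on $\{u<1/2\}$. If $\hat\eta>\eta_\theta$, then $\ell(\hat\eta)\ge\varepsilon$ by (3). Otherwise $v_{\hat\eta}\le v_{\eta_\theta}\le\Lambda$, and $\ell(\hat\eta)\ge\varepsilon$ by (4).

Finally, replace the constant context by $z=\mathbf 1\{c\ne\hat f\}$ and keep the same predictors. The ratio is now a function of $z$, so the instances are covariate shifts. The reliability is unchanged, the sample contains no new information, and the law of $z$ does not depend on $\theta$. The same bound follows. ∎

### A.3 Proof of Theorem 3

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $t\ge0$, put $g(t)=t\varphi(t)/4\in[0,1]$. Let $g_\alpha>0$ be the minimum of $g$ on $\{t:\frac\alpha2+\frac14\le\Phi(t)\le\alpha\}$. Define

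$$\rho_0=\min\{g_\alpha/16,\ \alpha-\tfrac12\},\qquad\rho=\rho_0\psi(d),\qquad\varepsilon=\rho g_\alpha/8,\qquad t_0=\Phi^{-1}(\alpha-4\varepsilon).$$

Since $4\varepsilon\le(\alpha-\frac12)/2$, these choices give

$$t_0>0,\qquad\rho g(t_0)\ge8\varepsilon,\qquad\rho^2\le\rho\rho_0\le\varepsilon/2.\tag{5}$$

In Definition 1 we may assume $h>0$, by adding a multiple of $\nu$. We may also assume $\lambda_\theta\le0$ for all $\theta$, by adding a multiple of $h$ to $f$.

**The instances.** Let $G_1,\dots,G_d,G',\zeta_1,\dots,\zeta_n$ be independent standard normals. Under $\mathcal P_\theta$, let $z$ be uniform on $[0,1]$ and independent of them. Set

$$G_0=\begin{cases}-\dfrac{\rho}{\sqrt d}\displaystyle\sum_{j=1}^d\theta_jG_j+\sqrt{1-\rho^2}\,G',&z\le1/(2\bar w),\\[2mm]G',&z>1/(2\bar w).\end{cases}$$

Let $w(z)=\bar w$ in the first region and $w(z)=\bar w/(2\bar w-1)$ in the second. Each region has $\mathcal Q_\theta$-probability $1/2$.

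For $k\in I_l$ with $l\ge1$, put $Y_k=p^{-1/2}\sum_ja_{jk}G_j$, where the sum runs over the $p$ functions of block $l$. For all other $k$, put $Y_k=G_0$. Given $z$, every $Y_k$ is standard normal. Let $\sigma^0\in\mathbb R^n$ equal $\sqrt L$ on $I_0$, equal 1 on $I_1\cup\dots\cup I_L$, and vanish elsewhere. Then $(\sigma^0)^\top x=L+\sqrt L$ on $\mathcal X$. Write

$$\kappa=\Phi^{-1}\Big(\frac{1+\alpha}2\Big),\qquad\beta=\frac{\kappa(L+\sqrt L)}{\sqrt{2L}},\qquad\eta_0=\frac{t_0}\beta.$$

For a small $\delta>0$, define

$$\sigma=\sigma^0+\delta h,\qquad\hat h=\kappa\sigma,\qquad\hat f=\kappa\delta(\delta f-\eta_0h),\qquad c_k=\hat f_k+\sigma_k\big(\sqrt{1-\delta^2}\,Y_k+\delta\zeta_k\big).$$

Part (a) holds by construction. Moreover,

$$\hat f+\eta\hat h=\kappa\eta\sigma^0+\kappa\delta^2\Big(f+\frac{\eta-\eta_0}{\delta}h\Big).$$

Hence, for small $\delta$, the radius $\eta_\theta=\eta_0+\delta\lambda_\theta$ lies in $(0,\eta_0]$ and has $x_{\eta_\theta}=x^\theta$.

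**The reliability.** At every vertex $x$ we have $s(x)\in\{\pm1\}^d$ and

$$\sum_k\sigma_k^0Y_kx_k=\sqrt L\,G_0+p^{-1/2}\sum_{j=1}^ds_j(x)G_j.$$

Put $u_\theta(x)=\langle\theta,s(x)\rangle/d$. Since $d=Lp$, this variable has variance $2L(1-\rho u_\theta(x))$ in the first region and $2L$ in the second. Given $z$, the event $A_\eta$ has probability $\Phi\big(\eta\hat h^\top x_\eta/\sqrt{\operatorname{Var}(c^\top x_\eta\mid z)}\big)$. There are finitely many vertices, and $\sup_{t\ge0}|\Phi(a't)-\Phi(at)|\to0$ as $a'\to a>0$. Therefore, as $\delta\to0$,

$$r_\theta(\eta)-\frac12\Phi(\beta\eta)-\frac12\Phi\bigg(\frac{\beta\eta}{\sqrt{1-\rho u_\theta(x_\eta)}}\bigg)\longrightarrow0$$

uniformly in $\eta\ge0$ and $\theta$.

Let $F(y)=\Phi(\tau)$ with $\tau=t/\sqrt{1-y}$. Then $F'(0)=2g(t)$ and $F''(y)=\tau(3-\tau^2)\varphi(\tau)/(4(1-y)^2)$, so $|F''|\le1$ for $|y|\le1/2$. By Taylor's theorem, for all sufficiently small $\delta$,

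$$\big|r_\theta(\eta)-\Phi(\beta\eta)-\rho\,g(\beta\eta)\,u_\theta(x_\eta)\big|\le\rho^2\qquad\text{for all }\eta,\theta.\tag{6}$$

At $\eta_\theta$ we have $u_\theta=1$, and $\beta\eta_\theta\to t_0$ as $\delta\to0$. By (5), $\Phi(t_0)+\rho g(t_0)-\rho^2>\alpha+2\varepsilon$. We now fix $\delta$ so small that (6) holds and

$$r_\theta(\eta_\theta)\ge\alpha+2\varepsilon\qquad\text{for all }\theta.\tag{7}$$

**The information bound.** In the first region, flipping $\theta_j$ moves the conditional mean of $G_0$ given $G_1,\dots,G_d$ by $\pm2\rho G_j/\sqrt d$. The conditional variance is $1-\rho^2$. Nothing changes in the second region. The cost is a function of $(G_0,\dots,G_d,\zeta)$ that does not depend on $\theta$, so data processing gives

$$\mathrm{KL}(\mathcal P_\theta\|\mathcal P_{\theta'})\le\frac1{2\bar w}\cdot\frac{2\rho^2}{d(1-\rho^2)}\le\frac{2\rho^2}{\bar wd}.$$

Draw $\theta$ uniformly, and let $E$ be any event determined by $\hat\eta$. Lemma 1 with $T=\mathbf 1_E\,g(\beta\hat\eta)\,s(x_{\hat\eta})$ gives $\mathbb E\langle\theta,T\rangle/d\le\rho_0$. By (5) and (6),

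$$\mathbb E\big[\mathbf 1_E\big(r_\theta(\hat\eta)-\Phi(\beta\hat\eta)\big)\big]\le\rho\rho_0+\rho^2\le\varepsilon.\tag{8}$$

**Part (b).** Take $E=\{\hat\eta\le\eta_0\}$. Off $E$ we have $\hat\eta>\eta_\theta$, so $\ell(\hat\eta)\ge2\varepsilon$ by (7). On $E$ we have $\Phi(\beta\hat\eta)\le\alpha-4\varepsilon$, so

$$\ell(\hat\eta)\ge\alpha-r_\theta(\hat\eta)\ge4\varepsilon-\big(r_\theta(\hat\eta)-\Phi(\beta\hat\eta)\big).$$

By (8), $\mathbb E\,\ell(\hat\eta)\ge2\varepsilon-\varepsilon=\varepsilon$ on average over $\theta$, and hence for some $\theta$.

**Part (c).** Take $E$ to be the sure event. The hypothesis and (8) give $\mathbb E\Phi(\beta\hat\eta)\ge\alpha-2\varepsilon=\Phi(t_0)+2\varepsilon$. Concavity gives $\Phi(t)\le\Phi(t_0)+\varphi(t_0)(t-t_0)$ for $t\ge0$. Hence

$$\frac{\mathbb E\hat\eta}{\eta_0}\ge1+\frac{2\varepsilon}{t_0\varphi(t_0)}\ge1+\varepsilon$$

on average over $\theta$. By (7), $\eta^*\le\eta_\theta\le\eta_0$ for every $\theta$, which proves the claim. ∎

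### A.4 Proof of Theorem 4

**Part (a).** A vertex is determined by its support, which has size at most $m$. So $S\le\sum_{k\le m}\binom nk\le(en/m)^m$.

For the construction, let $L=\lfloor(m+1)/3\rfloor$, and let $q=2^p$ be the largest power of two not exceeding $n/m$. Then $Lp\ge\frac m8\log_2(n/m)$.

*Step 1: an LP that evaluates nested minima.* Partition $\{1,\dots,n\}$ into nonempty sets $O_1,\dots,O_m$, and consider any recursion

$$y_j=\min_{i\in O_j}\Big(a_i+b_i\lambda+\sum_{k<j}W_{ik}y_k\Big),\qquad j=1,\dots,m.\tag{9}$$

Choose $\delta\in(0,1)$ with $3\max|W_{ik}|\,\delta/(1-\delta)\le1$, and form the LP

$$\min_{x\ge0}\ \sum_{j}\delta^j\sum_{i\in O_j}(a_i+b_i\lambda)x_i\quad\text{s.t.}\quad\sum_{i\in O_k}x_i-\sum_{j>k}\delta^{j-k}\sum_{i\in O_j}W_{ik}x_i=1,\quad k=1,\dots,m.$$

Downward induction on $k$ shows that every feasible point has $\sum_{i\in O_k}x_i\in[\frac12,\frac32]$. The same induction shows that each choice of one index from every $O_k$ supports exactly one feasible point. So the feasible set is a standard-form polytope. A vertex has at most $m$ nonzero coordinates, hence exactly one in each $O_k$. If $y_k$ is not used later in (9), that coordinate equals 1.

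Multiply constraint $k$ by $\delta^ky_k$ and subtract from the objective. At every feasible point, the objective equals

$$\sum_k\delta^ky_k+\sum_j\delta^j\sum_{i\in O_j}x_i\Big(a_i+b_i\lambda+\sum_{k<j}W_{ik}y_k-y_j\Big).$$

Every bracket is nonnegative. Therefore, if each minimum in (9) is attained at a single index, the LP has a unique optimum, supported on these indices.

*Step 2: extracting digits.* Put $u_1=\lambda$. For $l=1,\dots,L-1$, define

$$y_l^{\mathrm e}=\min_{0\le i\le q,\ i\text{ even}}(i^2-2iqu_l),\qquad y_l^{\mathrm o}=\min_{0\le i\le q,\ i\text{ odd}}(i^2-2iqu_l),\qquad u_{l+1}=\frac{1+y_l^{\mathrm e}-y_l^{\mathrm o}}2.$$

For $l=1,\dots,L$, define also

$$y_l^{\mathrm r}=\min_{0\le i\le q-1}\big((i+\tfrac12)^2-(2i+1)qu_l\big).$$

These $3L-2$ minima form a recursion of type (9), and no $y_l^{\mathrm r}$ is used later.

Suppose that $qu_l=t+\xi$ with $t\in\{0,\dots,q-1\}$ and $\xi\in(0,1)$. The first two minima are attained only at the even and the odd member of $\{t,t+1\}$, respectively, and the third only at $i=t$. Completing the square gives $u_{l+1}=\xi$ if $t$ is even and $u_{l+1}=1-\xi$ if $t$ is odd. So $u_l\mapsto u_{l+1}$ maps each interval $(t/q,(t+1)/q)$ onto $(0,1)$. Given any digits $t_1,\dots,t_L$, we can thus choose $u_L,\dots,u_1=\lambda$ in turn so that $qu_l\in(t_l,t_l+1)$ for all $l$. All minimizers are then unique, and $y_l^{\mathrm r}$ selects $t_l$.

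*Step 3: counting.* So far, the number of variables exceeds the number of constraints by $(2L-1)(q-1)\le m(n/m-1)=n-m$. We can therefore add $m-(3L-2)\ge1$ further minima, each over a nonempty set of distinct constants, to reach exactly $m$ constraints and $n$ variables. Let $I_0$ be the variables of one added minimum, and let $I_l$ be the variables of $y_l^{\mathrm r}$. For the variable with index $i$ in $I_l$, use the $p$ binary digits of $i$, written as signs, as its coefficients in the $p$ functions of block $l$. The polytope carries $Lp$ bits in blocks.

**Part (b).** The upper bound is Gusfield's argument. Let $S_k$ be the largest number of pieces of the parametric distance between two nodes at most $k$ steps apart. Then $S_1=1$. Splitting paths at a middle layer, which has at most $K+1$ nodes, gives $S_{2k}\le2(K+1)S_k$. Indeed, a sum or a minimum of concave piecewise linear functions has at most as many pieces as its terms have in total. Hence $S(\mathcal G_K)\le(2K+2)^{\lceil\log_2(2K)\rceil}$.

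For the construction, let $q=2^p$ be the largest power of two not exceeding $\max\{2,\sqrt K\}$, and let $L=\max\{1,\lfloor\log_3\sqrt K\rfloor\}$. Put $K_j=q(3^j-1)/2$, so that $K_0=0$ and $K_j=3K_{j-1}+q$. Then $K_L\le K$ and $Lp\ge c_0\log^2K$.

Encode a path by a binary word $b$, where 1 means a step down. Starting from row $a$, its row after $i$ steps is $a_i=a+b_1+\dots+b_i$. Call a function of $(a;b)$ *additive* if it has the form $\sum_i\phi_i(a_{i-1},b_i)$, where each value of each $\phi_i$ is affine in $\lambda$. Additive functions are thus sums of parametric edge costs. They form a linear space, which contains the squares $a_i^2$ and additive functions of subwords in fixed positions.

For digits $t=(t_1,\dots,t_L)\in\{0,\dots,q-1\}^L$, put $\lambda(t)=\sum_lt_lq^{-l}+q^{-L}/2$. Let $\omega_0$ be the empty word, and define by concatenation

$$\omega_j=\omega_{j-1}\ \ 1^{t_j}0^{q-t_j}\ \ \omega_{j-1}\ \ 0^{t_j}1^{q-t_j}\ \ \omega_{j-1}.$$

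This word has length $2K_j$ and contains $K_j$ ones.

*Claim. For every $j\le L$ and $H\ge0$, there is an additive function $C_j$ on words of length $2K_j$ with the following property. For every $t$ and every integer $a\in[0,H]$, at $\lambda=\lambda(t)$ the word $\omega_j$ is the unique minimizer of $C_j(a;\cdot)$, and the minimum value does not depend on $a$.*

The case $j=0$ is trivial. Let $j\ge1$, and take $C_{j-1}$ for the range $[0,H+2K_j]$. Put $\tau_l=2K_{l-1}$. On words of length $2K_{j-1}$, define the additive function

$$\Pi(a;b)=\frac12\sum_{l<j}q^{-l}\big(a_{\tau_l+q}^2-a_{\tau_l}^2\big).$$

For $l<j$, the word $\omega_l$ is a prefix of $\omega_{j-1}$. So along $\omega_{j-1}$ we have $a_{\tau_l}=a+K_{l-1}$ and $a_{\tau_l+q}=a+K_{l-1}+t_l$. Consequently,

$$\Pi(a;\omega_{j-1})=aT+\Pi(0;\omega_{j-1}),\qquad\text{where }T=\sum_{l<j}t_lq^{-l}.\tag{10}$$

Write a word of length $2K_j$ as $B_1\,y\,B_2\,\overline{y'}\,B_3$. Here each $B_k$ has length $2K_{j-1}$, the words $y,y'$ have length $q$, and the bar denotes the bitwise complement. Let $a^{(k)}$ be the row in which $B_k$ starts. Define

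$$C_j=\sum_{k=1}^3C_{j-1}(a^{(k)};B_k)+\delta J,$$

$$J=2\Pi(a^{(2)};B_2)-\Pi(a^{(1)};B_1)-\Pi(a^{(3)};B_3)+\sum_{i=1}^q(iq^{-j}-\lambda)(y_i+y_i').$$

This function is additive, and its definition does not involve $t$.

Fix $\lambda=\lambda(t)$. The minimum value of $C_{j-1}$ does not depend on the starting row. Hence the first sum in $C_j$ is minimized exactly when $B_1=B_2=B_3=\omega_{j-1}$, with $y$ and $y'$ arbitrary. There are finitely many triples $(t,a,b)$, so one sufficiently small $\delta>0$ ensures that every minimizer of $C_j$ has this form.

For such a word, $2a^{(2)}-a^{(1)}-a^{(3)}=\sum_i(y_i+y_i')-q$. By (10),

$$J=-qT+\sum_{i=1}^q(T+iq^{-j}-\lambda)(y_i+y_i').$$

Since $t_jq^{-j}<\lambda(t)-T<(t_j+1)q^{-j}$, the $i$-th coefficient is negative for $i\le t_j$ and positive for $i>t_j$. So the unique minimizer is $y=y'=1^{t_j}0^{q-t_j}$, which gives $\omega_j$. Neither the first sum nor $J$ depends on $a$ at this word. The claim follows.

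Now take $j=L$ and $a=0$. Append $2(K-K_L)$ steps, and charge 1 for each of them that differs from the corresponding letter of $1^{K-K_L}0^{K-K_L}$. At $\lambda(t)$, the unique minimizer among all words of length $2K$ has exactly $K$ ones. It is therefore the unique shortest path in the grid.

For $l\ge1$, let $I_l$ be the set of edges that can be used at step $\tau_l+q$. Label such an edge by its ending row minus $K_{l-1}$, modulo $q$. The shortest path at $\lambda(t)$ has label $t_l$ in $I_l$. Let $I_0$ be the set of edges that can be used at step $2K$. These sets are disjoint, and every path uses exactly one edge from each. Using the binary digits of the labels as signs shows that $\mathcal G_K$ carries $Lp$ bits in blocks.

**Part (c).** An optimal solution fills the items in increasing order of $(f_k+\eta h_k)/\pi_k$. This order changes at no more than $\binom n2$ values of $\eta$, so $S\le n^2$. With unit prices and unit budget, the polytope is a simplex. Index its vertices by $k=0,\dots,n-1$, and put $f_k=k^2$ and $h_k=-2k$. Then vertex $k$ is the unique minimizer at $\lambda=k$. For $j\le\lfloor\log_2n\rfloor$, let the coefficient of $x_k$ in $s_j$ be the $j$-th lowest binary digit of $k$, written as a sign. Every sign pattern occurs.

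**Part (d).** Take $f,h$ with $S=S(\mathcal X)$ pieces, and pick one parameter value in the interior of each piece. The sets of optimal vertices at these $S$ values are disjoint. After a sufficiently small generic perturbation of $f$, the minimizers at these values are unique and still distinct.

The Sauer–Shelah lemma states that a subset of $\{0,1\}^n$ that shatters no $d+1$ coordinates has at most $\sum_{i\le d}\binom ni\le(n+1)^d$ elements. So the $S$ minimizers shatter some coordinates $k_1,\dots,k_d$ with $d\ge\log S/\log(n+1)$. The functions $s_j(x)=2x_{k_j}-\nu^\top x$ satisfy Definition 1. ∎
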